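# Cubic and Quadratic Sample-Size Barriers for Well-Specified Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Ge, Tang, Fan, Ma and Jin proved that maximum likelihood estimation (MLE) on source data attains the target risk $\mathrm{Tr}(\mathcal I_T\mathcal I_S^{-1})/n$, up to a logarithm, once $n$ passes a threshold. For a well-conditioned model with $d$ parameters and a target of effective rank $\kappa$, their threshold is $d^3/\kappa^2$. We show that it cannot be lowered under their assumptions. Every parameter estimator that ignores the target needs this many samples, even on problems where $d$ samples suffice once the target is known.

A moment condition on the target lowers the threshold of MLE to $d^2/\kappa$. We show that this second threshold is necessary for *every* algorithm, including improper ones that know the target and receive labeled target data. It holds already for Gaussian regression with a mean that is quadratic in the parameter, for which we find the minimax rate $\kappa/n+(\kappa d)^{2/3}n^{-4/3}$. Bias correction removes the quadratic barrier for smooth scalar functionals, but no method removes it for prediction under covariate shift.

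## 1 Introduction

A predictor is often trained on one population and used on another. Under covariate shift, the two populations have different covariate distributions and share the conditional law of the response. When this law belongs to a known parametric family, Ge et al. (2023) show that the excess target risk of MLE is $\tilde O(\mathrm{Tr}(\mathcal I_T\mathcal I_S^{-1})/n)$, where $\mathcal I_S$ and $\mathcal I_T$ are the source and target Fisher information matrices. We call this the *Fisher rate*. They also prove a matching lower bound for large $n$.

Their guarantee starts late. Suppose that the source is well conditioned, the third derivative of the loss is of constant order, and $\mathcal I_T$ has effective rank $\kappa$. The parameter can then be estimated consistently once $n\gg d$, while the guarantee requires $n\gtrsim d^3/\kappa^2$. This gap could come from the analysis, from MLE, or from the problem itself.

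> *How many samples are needed before the Fisher rate can be attained?*

**Our contributions.**

1. **A cubic barrier for source-only estimators.** Under the assumptions of the upper bound of Ge et al., every such estimator has worst-case risk at least of order $\kappa/n+(d/n)^{3/2}$. This matches MLE. On the same problems, an estimator that sees one unlabeled target point has risk $O(\kappa/n)$ for all $n\ge d$.

2. **A sharper bound under a moment condition.** Suppose the target score and Hessian have bounded fourth and second moments in each direction. Then MLE has risk $\tilde O(\kappa/n+(d/n)^2)$, which is again optimal among source-only estimators.

3. **A quadratic barrier for all algorithms.** Under the same condition, no algorithm attains the Fisher rate before $n\asymp d^2/\kappa$. We prove this by determining the minimax rate of quadratic regression up to absolute constants.

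The table lists the resulting thresholds, ignoring logarithms.

| Third derivative bounded on | Moment condition | Sufficient for MLE | Necessary, source-only | Necessary, all algorithms |
|---|---|---|---|---|
| $\mathbb R^d$ | no | $d^3/\kappa^2$ (Ge et al.) | $d^3/\kappa^2$ | $d^2/\kappa^2$ |
| a ball of radius $\asymp\sqrt{d/n}$ | no | $d^3/\kappa^2$ (their proof) | $d^3/\kappa^2$ | $d^3/\kappa^2$ |
| a unit ball | yes | $d^2/\kappa$ | $d^2/\kappa$ | $d^2/\kappa$ |

Every lower bound in the table is matched except the top right one, which we leave open.

**Source-only versus target-aware.** In the worst case, MLE is optimal among source-only estimators at every sample size $n\gtrsim d$, up to logarithms. Below its threshold, target-aware estimators can beat it by a polynomial factor. Under the moment condition they still cannot reach the Fisher rate any earlier.

### 1.1 Related work

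**Parametric covariate shift.** Shimodaira (2000) established the asymptotic optimality of MLE among weighted likelihood estimators. The Fisher rate also appears in the active learning analysis of Chaudhuri et al. (2015). Extensions of Ge et al. (2023) to regularized MLE (Ge et al., 2025) and to doubly robust estimation (Lee and Ma, 2025) likewise require polynomial thresholds. We know of no earlier result showing that the threshold of Ge et al. (2023) is necessary.

**Maximum likelihood in growing dimension.** Plug-in estimators can fail to be $\sqrt n$-consistent when $n\ll d^2$ (Portnoy, 1988). Lin et al. (2024) call this the quadratic barrier and show that the jackknife needs only about $d^{3/2}$ samples. Andresen and Spokoiny (2014) study critical dimensions for expansions of the profile MLE. These barriers concern particular estimators, whereas ours are information-theoretic.

**Smooth functionals.** A scalar functional with $s$ derivatives has minimax squared error $1/n+(d/n)^s$ in the Gaussian shift model (Ibragimov, Nemirovski and Khasminskii, 1986; Koltchinskii and Zhilova, 2021). Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026) treat more general models. The resulting threshold is $d^{3/2}$ for $s=3$, and its exponent tends to one as $s$ grows. Our $d^2$ barrier holds for a polynomial of degree two, so smoothness does not remove it. Its proof uses mixture priors, a standard tool for quadratic functionals (see Collier, Comminges and Tsybakov, 2017).

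**One estimator for many losses.** Bickel and Ritov (2003) and Han (2021) prove limits on plugging a single estimator into many functionals. Our source-only bound follows Han's principle of pairing each hypothesis with its own loss. Here those losses must arise from one likelihood with bounded third derivative and prescribed Fisher information.

## 2 Background and Problem Formulation

**Notations.** The letters $c,C,d_0$ denote positive absolute constants. We write $\|\cdot\|$ for Euclidean and operator norms, and $\mathbb B_\beta(r)$ for a closed ball. The operator norm of a symmetric tensor is the maximum of its absolute value on $(u,\dots,u)$ over unit vectors $u$. For an integer $1\le\kappa\le d$, the matrix $\Pi$ projects onto the first $\kappa$ coordinates. The Hellinger distance satisfies $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le \mathrm{KL}(P\|Q)$.

### 2.1 Covariate shift and excess risk

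Let $f(y|x;\beta)$, $\beta\in\mathbb R^d$, be positive conditional densities, and let $\ell=-\log f$ be three times continuously differentiable in $\beta$. We observe $n$ independent pairs with $x_i\sim\mathbb P_S$ and $y_i\sim f(\cdot|x_i;\beta^\star)$. The MLE minimizes their average loss $\ell_n$.

Let $\mathcal I_S(\beta)$ and $\mathcal I_T(\beta)$ be the expectations of $\nabla^2\ell(x,y,\beta)$ when $y\sim f(\cdot|x;\beta)$ and $x$ is drawn from $\mathbb P_S$ or $\mathbb P_T$, respectively. As usual, we assume that the score has mean zero and covariance equal to the Fisher information. We omit the argument at $\beta^\star$, assume $\mathcal I_S\succ0$, and set
$$\mathcal T(\beta)=\mathrm{Tr}\big(\mathcal I_T(\beta)\mathcal I_S(\beta)^{-1}\big).$$
The excess risk of a conditional density $\hat f$ is
$$R_{\beta^\star}(\hat f)=\mathbb E_{x\sim\mathbb P_T}\,\mathrm{KL}\big(f(\cdot|x;\beta^\star)\,\|\,\hat f(\cdot|x)\big).$$
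We write $R_{\beta^\star}(\beta)$ when $\hat f=f(\cdot|\cdot;\beta)$.

We distinguish two classes of procedures, both possibly randomized.

- A **source-only estimator** maps the sample to some $\hat\beta\in\mathbb R^d$. It may depend on the model and on $\mathbb P_S$, but not on $\mathbb P_T$. Examples are MLE, its jackknifed and penalized versions, and posterior means.
- A **predictor** may also depend on $\mathbb P_T$, and may output any conditional density.

### 2.2 Maximum likelihood estimation and its threshold

**Assumption A** (Ge et al., 2023).

- **A.1** For every fixed matrix $A$, every $\delta\in(0,1)$ and every $n>N(\delta)$, with probability at least $1-\delta$,
$$\|A\nabla\ell_n(\beta^\star)\|\le C\sqrt{\frac{V\log(d/\delta)}{n}}+B_1\|A\|\log^\gamma\!\Big(\frac{B_1\|A\|}{\sqrt V}\Big)\frac{\log(d/\delta)}{n}$$
and $\|\nabla^2\ell_n(\beta^\star)-\mathcal I_S\|\le B_2\sqrt{\log(d/\delta)/n}$. Here $V=\mathrm{Tr}(A\mathcal I_SA^\top)$ and $\gamma$ is an absolute constant.
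- **A.2** $\|\nabla^3\ell(x,y,\beta)\|\le B_3$ for all $y$, all $\beta$, and all $x$ in the source or target support.
- **A.3** $\ell_n$ has exactly one local minimum, and it is global.

We say that A.2 holds *on a ball* if it holds for every $\beta$ in that ball.

Under Assumption A, Ge et al. prove that $R_{\beta^\star}(\beta_{\rm MLE})\le C\mathcal T\log(d/\delta)/n$ with probability at least $1-2\delta$, provided $n\ge C\max\{N^\star\log(d/\delta),N(\delta)\}$. Their explicit threshold satisfies
$$N^\star\ \ge\ N_3:=\frac{B_3^2\,\mathrm{Tr}(\mathcal I_S^{-1})^3}{\mathcal T^2}.$$

We call a problem **normalized** if
$$\mathcal I_S\asymp I_d,\quad \|\mathcal I_T\|\asymp1,\quad \mathcal T\asymp\kappa,\quad B_1,B_2\lesssim\sqrt d,\quad B_3\lesssim1,\quad N(\delta)\lesssim d\log(1/\delta).$$
For a normalized problem with $B_3\asymp1$, both $N^\star$ and $N_3$ have order $d^3/\kappa^2$.

In all our examples the source response is $\mathcal N(\Sigma^{1/2}\beta,I_d)$ for some $\Sigma\succ0$, with $d\ge2$. Where needed, we append independent noise coordinates so that both domains have the same response space. Then $\ell_n$ is a strictly convex quadratic with Hessian $\Sigma$ and a Gaussian gradient. Hence A.3 holds, and Gaussian concentration gives A.1 with $B_1=B_2=N(\delta)=\gamma=0$.

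## 3 Source-Only Estimation under Covariate Shift

This section determines the worst-case risk of source-only estimators, with and without a moment condition on the target.

### 3.1 Upper bound for MLE

**Assumption M.** For every $\beta$ in a given ball and every unit vector $u$,
$$\mathbb E_{x\sim\mathbb P_T,\ y\sim f(\cdot|x;\beta)}\Big[\big(u^\top\nabla\ell(x,y,\beta)\big)^4+\big(u^\top\nabla^2\ell(x,y,\beta)u\big)^2\Big]\le B_4^2 .$$

For $L\ge1$, define
$$r=\sqrt{L\,\mathrm{Tr}(\mathcal I_S^{-1})/n},\qquad \eta=B_2\sqrt{L/n}+B_3r,\qquad z=\mathcal I_S^{-1}\nabla\ell_n(\beta^\star).$$
Let $\mathcal E_L$ be the event
$$\|z\|\le r,\qquad z^\top\mathcal I_Tz\le L\mathcal T/n,\qquad \|\nabla^2\ell_n(\beta^\star)-\mathcal I_S\|\le B_2\sqrt{L/n}.$$
It has probability at least $1-\delta$ in either of two cases.

- The problem is normalized, A.1 holds, $L=C\log(d/\delta)$ and $n\ge CLd\log^{2\gamma}d$. This follows by applying A.1 to $\mathcal I_S^{-1}$ and $\mathcal I_T^{1/2}\mathcal I_S^{-1}$.
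- We have $\mathbb E\|\nabla^2\ell_n(\beta^\star)-\mathcal I_S\|^2\le B_2^2/n$ and $L=3/\delta$. This follows from Markov's inequality, and it covers all our examples.

**Theorem 3.1.** *Suppose that A.3 holds, that A.2 holds on $\mathbb B_{\beta^\star}(2r)$, and that $\eta\|\mathcal I_S^{-1}\|\le1/4$. On $\mathcal E_L$,*
$$R_{\beta^\star}(\beta_{\rm MLE})\le C\Big(\frac{L\mathcal T}{n}+\|\mathcal I_T^{1/2}\mathcal I_S^{-1}\|^2\eta^2r^2+B_3r^3\Big).$$
*If M also holds on this ball, then $B_3r^3$ can be replaced by $B_4^2r^4+B_3^2r^6$.*

For normalized problems with $n\ge CLd$, the theorem gives
$$R_{\beta^\star}(\beta_{\rm MLE})\lesssim \frac{L\kappa}{n}+\Big(\frac{Ld}{n}\Big)^{3/2}.\tag{1}$$
If in addition $B_4\lesssim1$, it gives
$$R_{\beta^\star}(\beta_{\rm MLE})\lesssim \frac{L\kappa}{n}+\Big(\frac{Ld}{n}\Big)^{2}.\tag{2}$$
Bound (1) recovers the threshold $d^3/\kappa^2$, and (2) lowers it to $d^2/\kappa$.

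### 3.2 Minimax lower bound

The term $B_3r^3$ enters the proof as a Taylor remainder. The next theorem shows that it is attained, for any prescribed Fisher matrices.

**Theorem 3.2.** *Fix $d\ge2$, $n\ge1$, $b>0$, $\Sigma_S\succ0$ and $\Sigma_T\succeq0$, and put $\rho^2=\mathrm{Tr}(\Sigma_S^{-1})/n$. There are a model, a source, and targets $(\mathbb P_T^a)_{a\in\mathbb R^d}$ with the following properties.*

1. *For every $a$ and $\beta^\star$, Assumption A holds with $B_1=B_2=N(\delta)=0$ and $B_3=b$. Assumption M holds on $\mathbb R^d$ with $B_4^2\le C(\|\Sigma_T\|^2+b/\rho)$.*
2. *For every source-only estimator there are $a$ and $\beta^\star$ such that $\mathcal I_S=\Sigma_S$, $\mathcal I_T=\Sigma_T$ and, with probability at least $1/2$,*
$$R_{\beta^\star}(\hat\beta)\ge c\Big(\frac{\mathcal T}{n}+\min\{b\rho^3,1\}\Big).$$

Since $b\rho^3=(\mathcal T/n)\sqrt{N_3/n}$, the threshold $N_3$ is necessary, including its dependence on $B_3$, $\mathcal I_S$ and $\mathcal I_T$. Knowing the matrix $\mathcal I_T$ does not help.

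Now take $\Sigma_S=I_d$, $\Sigma_T=\Pi$ and $n\ge d$. The choice $b=1$ matches (1). The choice $b=\sqrt{d/n}$ gives $B_4\lesssim1$ and matches (2).

The construction adds one binary response to a linear model. For $b=1$, its positive outcome has probability of order $\rho^3$, and the loss of that outcome has curvature of order $\rho^{-2}$. This loss is exactly quadratic, so A.2 does not restrict its curvature.

These problems become easy once the target is known.

**Proposition 3.3.** *In Theorem 3.2, let $\Sigma_S=I_d$, $\Sigma_T=\Pi$, $b\le1$ and $\kappa<d\le n$. There is an estimator $\hat\beta$, using the source sample and one unlabeled target point, such that*
$$\sup_{a,\ \beta^\star\in\mathbb R^d}\mathbb E\,R_{\beta^\star}(\hat\beta)\le 37\,\kappa/n.$$

Thus, for $b=1$, every source-only estimator misses the minimax risk of some target by a factor of order at least $\sqrt{d^3/(\kappa^2n)}$. This factor is $d$ when $\kappa=1$ and $n=d$.

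## 4 Target-Aware Prediction under Covariate Shift

We now ask whether knowledge of the target always removes the threshold. The answer is no, already in the following class.

A **quadratic problem with curvature $\Lambda$** has one source covariate and one target covariate. The source response is $\mathcal N(\beta,I_d)$. The target response is $\mathcal N(g(\beta),I)$, where $g$ has finitely many coordinates
$$g_k(\beta)=g_k(0)+j_k^\top\beta+\beta^\top Q_k\beta,$$
the matrices $Q_k$ are symmetric, and $\sum_k(u^\top Q_ku)^2\le\Lambda^2\|u\|^4$ for all $u$. In this class,
$$R_{\beta^\star}(\beta)=\tfrac12\|g(\beta)-g(\beta^\star)\|^2,\qquad \mathcal T(\beta)=\sum_k\|j_k+2Q_k\beta\|^2 .$$
Define
$$\psi=\frac{\kappa}{n}\left[1+\Big(\frac{\Lambda^2d^2}{\kappa n}\Big)^{1/3}\right].$$

### 4.1 Upper bound for quadratic problems

**Theorem 4.1.** *For every quadratic problem and every $\kappa$ and $n$, there is an estimator $\hat\beta$, depending on $g$, $\Lambda$ and $\kappa$, such that $\mathbb E\,R_{\beta^\star}(\hat\beta)\le11\psi$ whenever $\mathcal T(\beta^\star)\le\kappa$.*

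The estimator discards the quadratic terms on a subspace where the constraint $\mathcal T(\beta^\star)\le\kappa$ makes them small. It estimates the remaining terms without bias.

### 4.2 Minimax lower bound

**Theorem 4.2.** *Let $d\ge d_0$, $1\le\kappa\le d$, $\Lambda\ge1$ and $\Lambda^2d\le n\le\Lambda^2d^2/\kappa$. There are a quadratic problem with curvature $\Lambda$ and a ball $\Theta\subset\mathbb B_0(\sqrt{d/n})$ with the following properties.*

1. *On $\Theta$, we have $\kappa\le\mathcal T(\beta)\le2\kappa$ and $1\le\|\mathcal I_T(\beta)\|\le2$.*
2. *For all $x,y,\beta$, we have $\|\nabla^3\ell(x,y,\beta)\|\le12\Lambda^2\|\beta\|$.*
3. *Every predictor $\hat f$, even one that also receives $n$ labeled target samples, satisfies*
$$\sup_{\beta^\star\in\Theta}\ \mathbb P\big(R_{\beta^\star}(\hat f)\ge c\psi\big)\ge 3/4 .$$

Hence $\psi$ is the minimax rate of the hardest quadratic problem in this range. Since labeled target data are allowed, the barrier does not come from a lack of overlap.

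To see where it comes from, let $\Lambda=1$ and suppose that the target depends on $m$ quadratic forms of full rank. Near the origin, each form adds only about $\|\beta^\star\|^2$ to the Fisher trace. Estimating it without bias still costs $d/n^2$. The proof shows that no algorithm can avoid the total cost $md/n^2$, and then takes $m$ as large as the trace constraint permits.

Two choices of $\Lambda$ give the last two rows of the table.

**Corollary 4.3.** *Let $d\ge d_0$. In each case below there is a problem that is normalized and satisfies A.1 and A.3 for all $\beta^\star$ in a ball $\Theta$. Every predictor incurs the stated risk, with probability at least $1/2$, for some $\beta^\star\in\Theta$.*

1. *Let $d\le n\le d^2/\kappa$. Then A.2 and M hold on $\mathbb B_{\beta^\star}(1)$ with absolute constants, and*
$$R_{\beta^\star}(\hat f)\ge c\,\frac\kappa n\Big(\frac{d^2}{\kappa n}\Big)^{1/3}.$$
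2. *Let $L\ge1$, $Ld\le n\le d^3/(L\kappa^2)$ and $r=\sqrt{Ld/n}$. Then A.2 holds on $\mathbb B_{\beta^\star}(2r)$ with $B_3=36$, and*
$$R_{\beta^\star}(\hat f)\ge c\,\frac\kappa n\Big(\frac{d^3}{L\kappa^2 n}\Big)^{1/6}.$$

Part 1 shows that no algorithm improves the threshold in (2). For part 2, note that Theorem 3.1 and the proof of Ge et al. use A.2 only on a ball of radius $O(r)$. Under that hypothesis, the cubic threshold is necessary for all algorithms.

Like the phase retrieval example of Ge et al., the quadratic model satisfies A.2 only on bounded sets. A separate construction shows that a quadratic barrier also holds under their global assumption.

**Proposition 4.4.** *Let $d\ge d_0$ and $d\le n\le d^2/\kappa^2$, and put $\nu=d/(\kappa\sqrt n)$. There is a problem satisfying Assumption A with $B_3=1$, normalized on a finite set $\Theta$, such that every predictor satisfies*
$$\max_{\beta^\star\in\Theta}\ \mathbb P\Big(R_{\beta^\star}(\hat f)\ge c\,\frac\kappa n\cdot\frac{\nu}{\log^{3/2}(e\nu)}\Big)\ge\frac12 .$$

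## 5 Conclusion and Discussion

Under Assumption A, the threshold $d^3/\kappa^2$ is optimal for source-only estimators. A moment condition lowers it to $d^2/\kappa$, and with smoothness imposed on a unit ball, no algorithm lowers it further. At constant confidence, the upper and lower thresholds agree up to constants under the second-moment Hessian bound of Section 3.1. Under A.1 they agree up to logarithms.

Two questions remain. First, under the global form of A.2 and without M, we only place the threshold for arbitrary predictors between $d^2/\kappa^2$ and $d^3/\kappa^2$. Second, our bounds are worst-case over models, and our examples have nonconvex target risks. The upper bound of Ge et al. allows this, while their lower bound assumes convexity. Smaller thresholds may hold for convex target risks or for specific models such as logistic regression.

## References

- Andresen, A. and Spokoiny, V. (2014). Critical dimension in profile semiparametric estimation. *Electron. J. Stat.*
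- Bickel, P. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.*
- Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
- Chaudhuri, K., Kakade, S., Netrapalli, P. and Sanghavi, S. (2015). Convergence rates of active learning for maximum likelihood estimation. *NeurIPS*.
- Collier, O., Comminges, L. and Tsybakov, A. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.*
- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.
- Efford, M. (2004). Density estimation in live-trapping studies. *Oikos*.
- Figiel, T., Lindenstrauss, J. and Milman, V. (1977). The dimension of almost spherical sections of convex bodies. *Acta Math.*
- Ge, J., Tang, S., Fan, J., Ma, C. and Jin, C. (2023). Maximum likelihood estimation is all you need for well-specified covariate shift. arXiv:2311.15961.
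- Ge, J., Wang, A., Tang, S. and Jin, C. (2025). Principled out-of-distribution generalization via simplicity. arXiv:2505.22622.
- Han, Y. (2021). On the high accuracy limitation of adaptive property estimation. arXiv:2008.11964.
- Ibragimov, I., Nemirovski, A. and Khasminskii, R. (1986). Some problems on nonparametric estimation in Gaussian white noise. *Theory Probab. Appl.*
- Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
- Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.*
- Lee, J. and Ma, C. (2025). Learning bounds for doubly-robust covariate shift adaptation. arXiv:2511.11003.
- Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.
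- Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.*
- Shimodaira, H. (2000). Improving predictive inference under covariate shift by weighting the log-likelihood function. *J. Statist. Plann. Inference*.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

## A Proofs for Section 3

### A.1 Proofs for Theorem 3.1

The first lemma locates the MLE, and the second converts parameter error into risk.

**Lemma A.1.** *Under the hypotheses of Theorem 3.1, on $\mathcal E_L$, the error $\Delta=\beta_{\rm MLE}-\beta^\star$ satisfies $\|\Delta\|\le2r$ and*
$$\Delta^\top\mathcal I_T\Delta\le 2L\mathcal T/n+8\|\mathcal I_T^{1/2}\mathcal I_S^{-1}\|^2\eta^2r^2 .$$

**Lemma A.2.** *Let $\beta=\beta^\star+\Delta$ and $h=\|\Delta\|$. If A.2 holds on $\mathbb B_{\beta^\star}(h)$, then*
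$$R_{\beta^\star}(\beta)\le\tfrac12\Delta^\top\mathcal I_T\Delta+B_3h^3/6 .$$
*If M also holds on this ball, then*
$$R_{\beta^\star}(\beta)\le3\Delta^\top\mathcal I_T\Delta+82B_4^2h^4+B_3^2h^6 .$$

*Proof of Theorem 3.1.* Substitute the bounds of Lemma A.1 into Lemma A.2. ∎

*Proof of Lemma A.1.* We use a standard fixed-point argument. For $\|\Delta\|\le2r$, Taylor's theorem gives
$$\nabla\ell_n(\beta^\star+\Delta)=\mathcal I_S(z+\Delta)+e(\Delta),$$
where
$$\|e(\Delta)\|\le B_2\sqrt{L/n}\,\|\Delta\|+\tfrac12B_3\|\Delta\|^2\le2r\eta .$$
The continuous map $\Delta\mapsto-z-\mathcal I_S^{-1}e(\Delta)$ therefore sends $\mathbb B_0(2r)$ into $\mathbb B_0(3r/2)$. By Brouwer's theorem it has a fixed point $\Delta$, and $\nabla\ell_n(\beta^\star+\Delta)=0$.

At this point the Hessian of $\ell_n$ differs from $\mathcal I_S$ by at most $2\eta\le\lambda_{\min}(\mathcal I_S)/2$. So the point is a local minimum, and A.3 identifies it with the MLE. The second claim follows from $\mathcal I_T^{1/2}\Delta=-\mathcal I_T^{1/2}z-\mathcal I_T^{1/2}\mathcal I_S^{-1}e(\Delta)$. ∎

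*Proof of Lemma A.2.* The first bound is Taylor's theorem. It implies the second when $B_3h^3>1$, so assume $B_3h^3\le1$.

Let $W=\ell(x,y,\beta)-\ell(x,y,\beta^\star)$ with $x\sim\mathbb P_T$. A subscript will indicate the parameter that generates $y$. We have $\mathbb E_{\beta^\star}e^{-W}=1$. The function $e^{-w}-1+w$ is at most $w^2$ for $w\ge-1$, and at most $e^{-w}$ for $w<-1$. Hence
$$R_{\beta^\star}(\beta)=\mathbb E_{\beta^\star}[e^{-W}-1+W]\le\mathbb E_{\beta^\star}W^2+\mathbb P_\beta(W<-1).$$
Expanding at $\beta^\star$ gives
$$\mathbb E_{\beta^\star}W^2\le3\Delta^\top\mathcal I_T\Delta+\tfrac34B_4^2h^4+\tfrac1{12}B_3^2h^6 .$$
Expanding at $\beta$ gives
$$\big|W-\Delta^\top\nabla\ell(\beta)+\tfrac12\Delta^\top\nabla^2\ell(\beta)\Delta\big|\le\tfrac16 .$$
So $W<-1$ forces $|\Delta^\top\nabla\ell(\beta)|>1/3$ or $|\Delta^\top\nabla^2\ell(\beta)\Delta|>1$. By Markov's inequality and M at $\beta$, this has probability at most $81B_4^2h^4$. ∎

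### A.2 Proofs for Theorem 3.2

The binary response uses the half-normal detection function familiar from capture–recapture models (Efford, 2004).

**Lemma A.3.** *Let $0<p\le1/2$, $\lambda>0$ and $a\in\mathbb R^d$, and write $s=\lambda\|\beta-a\|^2$. The model $y\sim\mathrm{Ber}(pe^{-s})$ has the following properties at every $\beta$.*

1. *$\|\nabla^3\ell\|\le16p\lambda^{3/2}$ for both values of $y$.*
2. *The trace of its Fisher information is at most $8p\lambda se^{-s}$. In particular, the information vanishes at $\beta=a$.*
3. *It satisfies M with $B_4^2\le Cp\lambda^2$.*

*Proof of Theorem 3.2.* A covariate is a tuple $x=(U,a,\lambda,p)$. The response has two independent parts,
$$y'\sim\mathcal N(U\beta,I_d),\qquad y''\sim\mathrm{Ber}\big(pe^{-\lambda\|\beta-a\|^2}\big).$$
The source is the point mass at $(\Sigma_S^{1/2},0,0,1/2)$, so $y''$ is a fair coin there. The target $\mathbb P_T^a$ is the point mass at $(\Sigma_T^{1/2},a,\lambda,p)$, where
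$$\lambda=\rho^{-2},\qquad p=\min\{b\rho^3/16,\ 1/2\}.$$

The Gaussian part has zero third derivative and contributes at most $C\|\Sigma_T\|^2$ to $B_4^2$. Part 1 therefore follows from Section 2.2 and Lemma A.3.

For part 2, draw $\beta^\star\sim\mathcal N(0,\Sigma_S^{-1}/n)$. Given the source sample and any internal randomness of the estimator, $\beta^\star-\hat\beta$ is Gaussian with covariance $\Sigma_S^{-1}/(2n)$. Apply Lemma C.1 to this vector and to its image under $\Sigma_T^{1/2}$. With probability at least $1/2$,
$$\|\hat\beta-\beta^\star\|^2\ge\frac{\rho^2}{88}\qquad\text{and}\qquad\|\Sigma_T^{1/2}(\hat\beta-\beta^\star)\|^2\ge\frac{\mathrm{Tr}(\Sigma_T\Sigma_S^{-1})}{88n}.\tag{3}$$
By averaging, some fixed $\beta^\star$ satisfies (3) with probability at least $1/2$.

The law of $\hat\beta$ does not depend on $a$, so we may now choose $a=\beta^\star$. Then $\mathcal I_S=\Sigma_S$, and Lemma A.3 gives $\mathcal I_T=\Sigma_T$. Put $\hat s=\lambda\|\hat\beta-\beta^\star\|^2$. Bounding the Bernoulli divergence below by the squared Hellinger distance,
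$$R_{\beta^\star}(\hat\beta)\ge\tfrac12\|\Sigma_T^{1/2}(\hat\beta-\beta^\star)\|^2+p\big(1-e^{-\hat s/2}\big)^2 .$$
On the event (3) we have $\hat s\ge1/88$, so the right side is at least $c(\mathcal T/n+p)$. ∎

*Proof of Lemma A.3.* For $y=1$ the loss is $s-\log p$, which is quadratic in $\beta$. For $y=0$ it is
$$-\log(1-pe^{-s})=\sum_{k\ge1}\frac{p^k}{k}\,e^{-k\lambda\|\beta-a\|^2}.$$
The first three derivatives of $e^{-t^2}$ are bounded by $4$ in absolute value. Along any line, $e^{-\|v\|^2}$ is a translate of $e^{-t^2}$ multiplied by a number at most one. So for $y=0$ and $j=1,2,3$,
$$\|\nabla^j\ell\|\le4\lambda^{j/2}\sum_{k\ge1}k^{j/2-1}p^k\le16p\lambda^{j/2}.\tag{4}$$
This proves part 1.

With $q=pe^{-s}$, the Fisher information is $\frac{4\lambda^2q}{1-q}(\beta-a)(\beta-a)^\top$. This gives part 2.

For part 3, the outcome $y=1$ contributes at most $pe^{-s}(16\lambda^2s^2+4\lambda^2)\le20p\lambda^2$. By (4), the outcome $y=0$ contributes at most $Cp\lambda^2$. ∎

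### A.3 Proofs for Proposition 3.3

*Proof.* Here $\lambda=n/d$ and $p\le d/n$, and one target point reveals $a$. Let $\theta=\beta^\star-a$, and let $v=\bar y'-a\sim\mathcal N(\theta,I_d/n)$, where $\bar y'$ is the source mean. With $e_d$ the last coordinate vector, define
$$\hat t=\Big(\|(I-\Pi)v\|^2-\frac{d-\kappa}{n}\Big)_+,\qquad \hat\beta=a+\Pi v+\sqrt{\hat t}\;e_d .$$
Since $\Pi e_d=0$, the Gaussian part of the risk has mean $\kappa/(2n)$.

For the binary part, put $s=\lambda\|\theta\|^2$ and $\hat s=\lambda\|\hat\beta-a\|^2=\lambda(\|\Pi v\|^2+\hat t)$. Gaussian moment formulas give
$$\mathbb E\big(\|\Pi v\|^2-\|\Pi\theta\|^2\big)^2=\frac{4\|\Pi\theta\|^2}{n}+\frac{\kappa^2+2\kappa}{n^2}.$$
Taking the positive part can only reduce the error of $\hat t$, so also
$$\mathbb E\big(\hat t-\|(I-\Pi)\theta\|^2\big)^2\le\frac{4\|(I-\Pi)\theta\|^2}{n}+\frac{2d}{n^2}.$$
Therefore
$$\mathbb E(\hat s-s)^2\le\frac{8s}{d}+\frac{6\kappa^2+4d}{d^2}\le\frac{18\kappa}{d}\max\{1,s\}.$$

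Let $q=pe^{-s}$ and $\hat q=pe^{-\hat s}$. Since both are at most $1/2$, we have $|\mathrm{logit}\,q-\mathrm{logit}\,\hat q|\le2|s-\hat s|$. By convexity, $|e^{-s}-e^{-\hat s}|/|s-\hat s|$ is nonincreasing in $\hat s\ge0$. It is therefore at most $(1-e^{-s})/s\le1/\max\{1,s\}$, with the limiting value at $s=0$. Bounding KL by its symmetrization,
$$\mathrm{KL}\big(\mathrm{Ber}(q)\|\mathrm{Ber}(\hat q)\big)\le(q-\hat q)(\mathrm{logit}\,q-\mathrm{logit}\,\hat q)\le\frac{2p(s-\hat s)^2}{\max\{1,s\}} .$$
The mean of the right side is at most $36p\kappa/d\le36\kappa/n$. ∎

## B Proofs for Section 4

### B.1 Proofs for Theorem 4.1

*Proof.* The function $\mathcal T(\beta)$ is a nonnegative quadratic, so it has a minimizer. Translate the parameter and the source responses so that this minimizer is $0$. The matrices $Q_k$ do not change. With $\Omega=\sum_kQ_k^2$,
$$\mathcal T(\beta)=\mathcal T(0)+4\beta^\top\Omega\beta,\qquad\text{so}\qquad \beta^{\star\top}\Omega\beta^\star\le\kappa/4 .$$

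Let $t=(\Lambda^2\kappa^2n^2/d)^{1/3}$, and let $P$ project onto the eigenspaces of $\Omega$ with eigenvalue above $t$. Then
$$\|P\beta^\star\|^2\le\frac{\kappa}{4t},\qquad \beta^{\star\top}P\Omega P\beta^\star\le\frac\kappa4,\qquad \mathrm{Tr}\big(\Omega(I-P)\big)\le td .$$
Set $\tilde Q_k=Q_k-PQ_kP$. With $\bar y$ the source mean, define
$$\hat g_k=g_k(0)+j_k^\top\bar y+\bar y^\top\tilde Q_k\bar y-\mathrm{Tr}(\tilde Q_k)/n .$$

The bias of $\hat g_k$ is $-(P\beta^\star)^\top Q_k(P\beta^\star)$. So the bias vector has norm at most $\Lambda\kappa/(4t)$. The total variance is
$$\frac1n\sum_k\|j_k+2\tilde Q_k\beta^\star\|^2+\frac2{n^2}\sum_k\|\tilde Q_k\|_F^2 .$$
The first sum is at most $2\mathcal T(\beta^\star)+8\beta^{\star\top}P\Omega P\beta^\star\le4\kappa$. For the second, the decomposition $\tilde Q_k=Q_k(I-P)+(I-P)Q_kP$ is orthogonal, so $\|\tilde Q_k\|_F^2\le2\|Q_k(I-P)\|_F^2$. The second sum is thus at most $2td$. Altogether,
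$$\mathbb E\|\hat g-g(\beta^\star)\|^2\le\frac{4\kappa}{n}+\frac{4td}{n^2}+\frac{\Lambda^2\kappa^2}{16t^2}\le5\psi .$$

Finally, choose $\hat\beta$ from a countable dense set so that it minimizes $\|g(\beta)-\hat g\|^2$ up to $\kappa/n$. Then $R_{\beta^\star}(\hat\beta)\le2\|\hat g-g(\beta^\star)\|^2+\kappa/n$, whose mean is at most $11\psi$. ∎

### B.2 Proofs for Theorem 4.2

We need many matrices whose linear combinations all have a flat spectrum. The following lemma is a Dvoretzky-type statement for the operator norm (compare Figiel, Lindenstrauss and Milman, 1977). We prove it after the theorem.

**Lemma B.1.** *Let $c_0=1/400$. For $d\ge d_0$ and $m\le d$, there are symmetric traceless $d\times d$ matrices $H_1,\dots,H_m$ such that $H_w=\sum_kw_kH_k$ satisfies, for all $w\in\mathbb R^m$,*
$$\|H_w\|\le\|w\|,\qquad\|H_w\|_F^2\ge c_0d\|w\|^2 .$$

*Proof of Theorem 4.2.* Put $\epsilon=c_0^2/2048$ and
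$$m_*=\Big(\frac{\kappa^2n^2}{\Lambda^4d}\Big)^{1/3},\qquad m=\lfloor\epsilon m_*\rfloor,\qquad\tau=\frac\epsilon n\sqrt{\frac md}.$$
The range of $n$ gives $d^{1/3}\le m_*\le d$. For $d_0$ large enough, $\max\{50,\epsilon m_*/2\}\le m\le\epsilon d$.

**Step 1: the model.** Define
$$\varphi(\beta)=(\beta^\top H_k\beta)_{k\le m},\qquad g(\beta)=\big(\beta_1,\dots,\beta_\kappa,\ \Lambda\varphi(\beta)\big),\qquad\Theta=\{\beta:\|\beta\|^2\le16\tau d\}.$$
Lemma B.1 implies
$$\big\|(u^\top H_kv)_{k\le m}\big\|=\sup_{\|w\|=1}u^\top H_wv\le\|u\|\|v\|.\tag{5}$$
So this problem has curvature $\Lambda$. Also $16\tau d\le d/n$.

The target information is
$$\mathcal I_T(\beta)=\Pi+4\Lambda^2\sum_kH_k\beta\beta^\top H_k.$$
On $\Theta$, the trace of the second term is at most $64\Lambda^2m\tau d\le64\epsilon^{5/2}\kappa\le\kappa$. By (5), its norm is at most $64\Lambda^2\tau d\le1$. This proves part 1.

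Only the term $\frac12\Lambda^2\|\varphi(\beta)\|^2$ of the target loss has degree above two. Its third derivative in a unit direction $u$ is
$$12\Lambda^2\sum_k(\beta^\top H_ku)(u^\top H_ku).$$
Part 2 follows from (5).

**Step 2: the priors.** Let $\mathcal W$ be a maximal set of unit vectors in $\mathbb R^m$ with pairwise distances at least one. The caps $\{v:\langle v,w\rangle\ge1/2\}$, $w\in\mathcal W$, cover the sphere, and each has normalized measure at most $e^{-m/8}$. Hence $\log|\mathcal W|\ge m/8$.

Draw $w$ uniformly from $\mathcal W$, and then draw
$$\beta^\star\sim\mathcal N\big(0,\ \tau(I_d+H_w)\big).$$
The covariance is positive semidefinite, with norm at most $2\tau$ and trace $\tau d$. Markov's inequality gives $\mathbb P(\beta^\star\notin\Theta)\le1/16$.

**Step 3: an accurate prediction reveals $w$.** Given $w$, the mean of $\varphi(\beta^\star)$ is $\mu_w=\tau(\mathrm{Tr}(H_kH_w))_{k\le m}$. For distinct $w,w'\in\mathcal W$ and $v=w-w'$,
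$$\|\mu_w-\mu_{w'}\|\ge\frac{\langle v,\mu_w-\mu_{w'}\rangle}{\|v\|}=\frac{\tau\|H_v\|_F^2}{\|v\|}\ge c_0\tau d .$$
Each coordinate of $\varphi(\beta^\star)$ has conditional variance at most $2(2\tau)^2\|H_k\|_F^2\le8\tau^2d$. So
$$\mathbb P\big(\|\varphi(\beta^\star)-\mu_w\|>c_0\tau d/4\big)\le\frac{128m}{c_0^2d}\le\frac1{16}.$$

Let $\mathcal G_w$ be the set of laws $\mathcal N(g(\beta),I)$ with $\|\varphi(\beta)-\mu_w\|\le c_0\tau d/4$. The true target law lies in $\mathcal G_w$ with probability at least $15/16$. Laws from different sets have means at distance at least $D:=c_0\Lambda\tau d/2$, and $D\le1$. Their squared Hellinger distance is therefore at least
$$2(1-e^{-D^2/8})\ge D^2/8 .$$

**Step 4: the data do not reveal $w$.** By sufficiency, the source and labeled target samples can be simulated from two vectors that are independent given $\beta^\star$:
$$Z_1\sim\mathcal N\big(\beta^\star,I_d/(2n)\big),\qquad Z_2\sim\mathcal N\big(\Lambda\varphi(\beta^\star),I_m/n\big).$$
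Indeed, $Z_1$ yields $2n$ source responses. Half of them serve as the source sample, and the other half supply the first $\kappa$ target coordinates.

Put $\sigma^2=\tau+1/(2n)$ and $P_0=\mathcal N(0,\sigma^2I_d)\otimes\mathcal N(0,I_m/n)$. Given $w$, the vector $Z_1$ has law $\mathcal N(0,\sigma^2(I_d+\alpha H_w))$, where $\alpha=\tau/\sigma^2\le2n\tau\le1/2$. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, its divergence from $\mathcal N(0,\sigma^2I_d)$ is at most
$$\tfrac12\alpha^2\|H_w\|_F^2\le2n^2\tau^2d=2\epsilon^2m .$$
By the chain rule and convexity of KL, the vector $Z_2$ adds at most
$$\frac{n\Lambda^2}{2}\,\mathbb E\big[\|\varphi(\beta^\star)\|^2\,\big|\,w\big]\le\frac{n\Lambda^2}{2}\,\mathbb E\big[\|\beta^\star\|^4\,\big|\,w\big]\le\frac32n\Lambda^2\tau^2d^2\le\frac32\epsilon^2m .$$
The last inequality uses $\Lambda^2d\le n$. Thus the divergence of the law of $(Z_1,Z_2)$ given $w$ from $P_0$ is at most $4\epsilon^2m$.

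**Step 5: conclusion.** Lemma C.2 gives
$$\mathbb P\big(R_{\beta^\star}(\hat f)<D^2/32\big)\le\frac1{16}+\frac{4\epsilon^2m+\log2}{m/8}\le\frac3{16}.$$
With probability at least $3/4$, we therefore have both $\beta^\star\in\Theta$ and $R_{\beta^\star}(\hat f)\ge D^2/32$. Finally,
$$D^2\ge c\,\frac{\Lambda^2m_*d}{n^2}=c\,\frac\kappa n\Big(\frac{\Lambda^2d^2}{\kappa n}\Big)^{1/3}\ge\frac{c\,\psi}{2}.$$
Averaging over $\beta^\star$ proves part 3. ∎

*Proof of Lemma B.1.* It suffices to treat $m=d$. Let $G_1,\dots,G_d$ be independent symmetric matrices with zero diagonal and independent standard Gaussian entries above it. Write $G_w=\sum_kw_kG_k$.

We have $\|G_w\|_F^2=2\|\Gamma w\|^2$, where $\Gamma$ is a standard Gaussian matrix of size $\binom d2\times d$. Its least singular value is at least $\binom d2^{1/2}-\sqrt d-2$ with probability at least $1-e^{-2}$ (Davidson and Szarek, 2001). For large $d$, this gives $\|G_w\|_F^2\ge d^2\|w\|^2/2$ for all $w$.

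For fixed unit vectors $u,w$, the variable $u^\top G_wu$ is centered Gaussian with variance at most $2$. Take a $1/4$-net of the sphere with at most $9^d$ points. With probability at least $1-2\cdot81^de^{-25d/4}\ge1/2$, we have $|u^\top G_wu|\le5\sqrt d$ for all $u,w$ in the net. Passing from the net to the sphere costs a factor $2$ in $u$ and $4/3$ in $w$. Hence $\|G_w\|\le14\sqrt d\,\|w\|$ for all $w$.

The two events intersect. On their intersection, take $H_k=G_k/(14\sqrt d)$. ∎

### B.3 Proofs for Corollary 4.3

*Proof.* For part 1, apply Theorem 4.2 with $\Lambda=1$. On $\mathbb B_{\beta^\star}(1)$ we have $\|\beta\|\le2$, so A.2 holds with $B_3=24$.

To check M, fix a unit vector $u$, and let $g'$ and $g''$ be the derivatives of $g$ at $\beta$ in direction $u$. By (5), $\|g'\|^2\le17$ and $\|g''\|\le2$. With $\xi=y-g(\beta)\sim\mathcal N(0,I)$,
$$u^\top\nabla\ell=-\langle\xi,g'\rangle,\qquad u^\top\nabla^2\ell\,u=\|g'\|^2-\langle\xi,g''\rangle .$$
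Both are Gaussian with bounded mean and variance, so M holds with an absolute constant.

For part 2, take $\Lambda^2=1/r$. The stated range of $n$ gives $\Lambda\ge1$ and $\Lambda^2d\le n\le\Lambda^2d^2/\kappa$. On $\mathbb B_{\beta^\star}(2r)$ we have $\|\beta\|\le3r$, so A.2 holds with $B_3=36$. The risk bound follows from
$$\frac{\Lambda^2d^2}{\kappa n}=\Big(\frac{d^3}{L\kappa^2n}\Big)^{1/2}.\qquad ∎$$

### B.4 Proofs for Proposition 4.4

*Proof.* Put $K=2\log(e\nu)\ge2$, $\lambda=100nK$ and $p=\lambda^{-3/2}/16$. The source response is $\mathcal N(\beta,I_d)$. The target response consists of $\mathcal N(\Pi\beta,I_d)$ and independent bits
$$y_j\sim\mathrm{Ber}\big(pe^{-\lambda\beta_j^2}\big),\qquad j=1,\dots,d .$$
The third derivative of the loss is a diagonal tensor. By Lemma A.3 in dimension one, its entries have absolute value at most one, so its norm is at most one. Thus Assumption A holds.

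The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) gives a set $\mathcal W\subset\{0,1\}^d$ with $|\mathcal W|\ge2^{d/8}$ and pairwise Hamming distances at least $d/8$. Let $\Theta=\{w/(10\sqrt n):w\in\mathcal W\}$.

On $\Theta$ we have $\lambda\beta_j^2\in\{0,K\}$. By Lemma A.3, each bit has Fisher information at most
$$8p\lambda Ke^{-K}=\frac{\sqrt Ke^{-K}}{20\sqrt n}\le\frac{e^{-K/2}}{\sqrt n}\le\frac\kappa d .$$
So $\Pi\preceq\mathcal I_T\preceq\Pi+(\kappa/d)I_d$, and the problem is normalized.

Each coordinate in which two parameters differ multiplies the Hellinger affinity of their target laws by at most $1-\frac p2(1-e^{-K/2})^2\le1-p/6$. Since $dp\le1$, distinct target laws satisfy
$$d_H^2\ge2(1-e^{-dp/48})\ge dp/48 .$$
The divergence of the source sample from its law at $\beta=0$ is at most $d/200$. Lemma C.2 now gives, for uniform $\beta^\star\in\Theta$,
$$\mathbb P\big(R_{\beta^\star}(\hat f)<dp/192\big)\le\frac{d/200+\log2}{(d/8)\log2}\le\frac12 .$$
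It remains to note that $dp\asymp d(nK)^{-3/2}=(\kappa/n)\,\nu K^{-3/2}$. ∎

## C Auxiliaries

Both lemmas are standard.

**Lemma C.1.** *If $\zeta\sim\mathcal N(\mu,\Sigma)$, then $\mathbb P(\|\zeta\|^2<\mathrm{Tr}(\Sigma)/44)\le1/4$.*

*Proof.* We may assume $\mathrm{Tr}(\Sigma)>0$. For $t>0$,
$$\mathbb Ee^{-t\|\zeta\|^2}\le\det(I+2t\Sigma)^{-1/2}\le(2t\,\mathrm{Tr}\,\Sigma)^{-1/2}.$$
With $t=22/\mathrm{Tr}(\Sigma)$, Markov's inequality bounds the probability by $\sqrt{e/44}<1/4$. ∎

**Lemma C.2.** *Let $w$ be uniform on a finite set $\mathcal W$. Let $(\mathcal G_w)$ be sets of distributions such that members of different sets have $d_H^2\ge4t$. Suppose that a random distribution $P$ lies in $\mathcal G_w$ with probability at least $1-\alpha$. Suppose also that, for each $w$, the conditional law of the data has KL divergence at most $J$ from a fixed law $P_0$. Then every distribution $\hat P$ computed from the data satisfies*
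$$\mathbb P\big(\mathrm{KL}(P\|\hat P)<t\big)\le\alpha+\frac{J+\log2}{\log|\mathcal W|}.$$

*Proof.* Let $\hat w$ index the set closest to $\hat P$ in Hellinger distance. If $P\in\mathcal G_w$ and $\mathrm{KL}(P\|\hat P)<t$, then $d_H(P,\hat P)<\sqrt t$, and the triangle inequality forces $\hat w=w$. The mutual information between $w$ and the data is at most $J$. Fano's inequality therefore gives $\mathbb P(\hat w=w)\le(J+\log2)/\log|\mathcal W|$. ∎
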